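# A rank-one maximum principle for nonconvex state-constrained control problems governed by a first order PDE system

Claude

*Autonomous unpublished manuscript*

**Abstract:** We prove an exact, pointwise maximum principle for control problems with multiple integrals, state equations $\nabla x=g(t,x,u)$ and state constraints, in all dimensions. The data are $C^1$ in state and control, the cost need not be convex or quasiconvex, and the optimal control is only measurable. We assume a Slater-type condition and a controllability condition on the velocity sets. The latter admits, for instance, convex bodies, spheres and the vertex set of a cube. The costate consists of an integrable function and a Radon measure. The Hamiltonian is maximized among the gradient microstructures whose mean velocity is rank-one connected to the optimal velocity. If state and control do not enter $g$ additively, the connecting segment has to meet the interior of the convexified velocity set.

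We also prove a converse for continuous controls in Dirichlet problems with $\nabla x=u$, a smooth strictly convex control set, convex state constraints and affine deposit terms. There the principle holds if and only if every positive penalty $\eta\|u-u^*\|_{L_1}$ makes the process a strong local minimizer.

**Keywords:** control problems with multiple integrals, maximum principle, gradient Young measures, necessary and sufficient optimality conditions.

## 1. Introduction

### 1.1. Problem formulation

Problem (P) asks for a Lipschitz state $x:\Omega\to\mathbb R^n$ and a measurable control $u$ with

$$J(x,u)=\int_\Omega f_0(t,x(t),u(t))\,dt+\sum_{k=1}^{k_0}\int_\Omega f_k(t,x(t))\,d\alpha_k(t)\to\text{Min!}\tag{1}$$

under the *state equations*

$$\nabla x(t)=g(t,x(t),u(t))\in\mathbb R^{n\times m}\quad\text{a.e.},\tag{2}$$

the *control restrictions*

$$u(t)\in U\quad\text{a.e.},\tag{3}$$

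the *boundary conditions*

$$x(t)=\varphi(t)\quad\text{on }\Gamma,\tag{4}$$

and the *state constraints*

$$h_l(t,x(t))\le0\quad\text{on }\Omega,\qquad l=1,\dots,l_0.\tag{5}$$

The following assumptions hold throughout.

**(V1)** $\Omega\subset\mathbb R^m$ is the closure of a bounded Lipschitz domain, $\Gamma\subset\Omega$ is a compact Lebesgue null set, and $U\subset\mathbb R^d$ is compact and nonempty.

**(V2)** The functions $f_0(t,\xi,v)$, $g(t,\xi,v)$, $f_k(t,\xi)$, $h_l(t,\xi)$ and their first derivatives with respect to $(\xi,v)$ are continuous.

**(V3)** The $\alpha_k$ are signed Radon measures on $\Omega$.

Let $K(t,\xi)=\operatorname{conv}g(t,\xi,U)$. Let $K_\omega(t,\xi)$ be the set of centres of closed balls of radius $\omega$ contained in $K(t,\xi)$.

DEFINITION 1.1 (Microstructures) *A continuous $F:\mathbb R^{n\times m}\to\mathbb R$ is quasiconvex if $\int[F(A+\nabla\phi)-F(A)]\,dt\ge0$ for all $A$ and all compactly supported Lipschitz maps $\phi$. A compactly supported probability measure $\rho$ on $\mathbb R^{n\times m}$ with barycentre $\bar\rho$ is a gradient measure if $F(\bar\rho)\le\int F\,d\rho$ for all quasiconvex $F$.*

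*The set $\mathcal M(t,\xi)$ of microstructures consists of the probability measures $\mu$ on $U$ whose image under $g(t,\xi,\cdot)$ is a gradient measure. The mean velocity of $\mu$ is $\int g(t,\xi,v)\,d\mu(v)$.*

Gradient measures are the homogeneous gradient Young measures of Kinderlehrer and Pedregal (1991). Our controllability assumption is:

**(V4)** Every $K(t,\xi)$ has interior points. For every $\omega>0$ and every compact set of points $(t,\xi)$ there is a constant $L$ with the following property. For $v\in U$, $C\in K_\omega(t,\xi)$ and $0<\varepsilon\le1$, some $\mu\in\mathcal M(t,\xi)$ has mean velocity $(1-\varepsilon)g(t,\xi,v)+\varepsilon C$ and satisfies $\int|v'-v|\,d\mu(v')\le L\varepsilon$.

Proposition 2.1 verifies (V4) for several classes of systems. The assumption forces the quasiconvex hull of the velocity set to be convex, so general constraints on determinants, for example, are not covered.

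Given a feasible process $(x^*,u^*)$, a star denotes evaluation along it. We abbreviate $f^*(t)=f_0(t,x^*(t),u^*(t))$ and write $f^*_\xi,f^*_v,g^*_\xi,g^*_v$ for the derivatives of $f_0$ and $g$. Our Slater condition is:

**(V5)** There are $\omega>0$ and a Lipschitz map $\bar\zeta$ vanishing on $\Gamma$ such that $\nabla x^*+\nabla\bar\zeta-g^*_\xi\bar\zeta\in K_\omega(t,x^*(t))$ a.e., and $\nabla_\xi h_l^*\cdot\bar\zeta<0$ on the active sets $\Omega_l=\{h_l^*=0\}$.

Suppose that $g=g(t,v)$ and that the $h_l(t,\cdot)$ are convex. Then (V5) holds at every feasible process, with $\bar\zeta=\bar x-x^*$, as soon as the following condition does:

**(V5′)** There are $\omega>0$ and a Lipschitz map $\bar x$ satisfying (4), with $\nabla\bar x\in K_\omega(t)$ a.e. and $h_l(t,\bar x(t))<0$ on $\Omega$.

We call the dynamics *separated* if $g=g^1(t,\xi)+g^2(t,v)$. This includes the dynamics of Pickenhain (2002).

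DEFINITION 1.2 *A feasible process $(x^*,u^*)$ is stationary if for every $\eta>0$ there is $\delta>0$ such that*
$$J(x,u)+\eta\|u-u^*\|_{L_1}\ge J(x^*,u^*)$$
*for all feasible $(x,u)$ with $\|x-x^*\|_\infty<\delta$.*

Every strong local minimizer is stationary.

### 1.2. Outline and main results of the paper

The search for an analogue of Pontryagin's principle for (P) goes back at least to Cesari (1969). Klötzler and Pickenhain (1993) and Pickenhain and Wagner (2000) obtained principles that hold up to an error $\varepsilon$. As explained in Pickenhain (2002), exact conditions with Radon measures as multipliers were available after restricting the gradients to the first Baire class.

The duality theory of Pickenhain (2002) treats nonconvex data by admitting all Young measures as controls. For $m,n\ge2$ this can lower the minimal value, so its conditions need not hold at minimizers of (P); see Example 3.1. Related gaps for occupation measures are studied by Korda and Ríos-Zertuche (2022) and Fantuzzi and Tobasco (2022). Wagner (2011) identified the correct, quasiconvex relaxation for $\nabla x=u$ with a convex control set. He proved maximum principles for convex and for polyconvex data (Wagner, 2009, 2013). Multipliers for convex gradient constraints are surveyed by Rodrigues and Santos (2018).

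The role of rank-one directions is classical. For unconstrained integrals, see Graves (1939), and Morrey (1952) and Meyers (1965) for quasiconvexity. Rank-one conditions also appear in the strip variations of Lurie (1993) and in the principle of Zelikin (2017). We know of no earlier result that constructs a costate and a maximum condition for $m,n\ge2$ with a general nonconvex cost, active control restrictions and a merely measurable optimal control.

We prove three results.

* **Theorem 3.1.** Under (V1)–(V5), every stationary process satisfies an exact maximum principle, with no Baire class restriction. The optimal control is compared with all microstructures whose mean velocity differs from $\nabla x^*(t)$ by a matrix of rank at most one. For non-separated dynamics, the segment between the two velocities must meet the interior of $K$.
* **Theorem 3.2.** Let $g=g(t,v)$ and $\Gamma\ne\emptyset$, let the state constraints be convex, and assume (V4) and (V5′). Then $\inf(\mathrm P)$ is attained by a microstructure-valued control, and every such minimizer satisfies the canonical equation and the maximum conditions.
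* **Theorem 3.3.** The principle implies stationarity for continuous controls in Dirichlet problems with $\nabla x=u$, a strictly convex $C^1$ control set, convex $h_l$ and affine $f_k$, $k\ge1$. In this class, therefore, every necessary condition for stationarity follows from it.

Examples 3.1 and 3.2 show that neither the rank restriction nor (V4) can be dropped.

The main obstacle is that a multidimensional needle variation also changes the gradient outside the needle, where the control restrictions may be active. We offset this by an inward variation of the same order. Rank-one needles can then be superposed additively, and convex integration turns the result into an exact process. This produces a convex cone with interior points, to which the separation scheme of Dubovitskii and Milyutin (1965) applies.

### 1.3. Notations and tools

Matrices carry the Euclidean scalar product. We write $T_U(v)$ for the Clarke tangent cone. It is convex, has a Borel graph, and its elements $w$ satisfy $\operatorname{dist}(v+sw,U)=o(s)$ as $s\downarrow0$ (Clarke, 1983). Measurable selections from Borel sets are taken by the von Neumann–Aumann theorem.

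Quasiconvex functions are convex on rank-one segments. Hence gradient measures are preserved by translations, dilations, weak limits with bounded supports, and convex combinations of two measures whose barycentres differ by rank at most one. We also use three known facts.

**(F1)** Let $\rho$ be a gradient measure supported in a compact convex set $K'$, and let $Q$ be the open unit cube. There are $\phi_j\in C_c^\infty(Q,\mathbb R^n)$ such that the distributions of $\bar\rho+\nabla\phi_j$ converge weakly to $\rho$ and $\sup_Q\operatorname{dist}(\bar\rho+\nabla\phi_j,K')\to0$. Generation by gradients is due to Kinderlehrer and Pedregal (1991), and the uniform bound to Müller (1999). Cutting off and smoothing preserve both properties, since $K'$ is convex.

**(F2)** Let $w$ be Lipschitz with compact support in $\mathbb R^m$, and let $\tau>0$. There are a bounded open set $Z$ and a Lipschitz map $b$ vanishing outside $Z$ such that
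$$|\nabla b-\nabla w|\le c\tau\ \text{ a.e.},\qquad \tau|Z|\le c\int_{\{|\nabla w|>\tau/2\}}|\nabla w|\,dt,\qquad c=c(m,n).$$
Here $w-b$ is the Lipschitz truncation of Acerbi and Fusco (1984), and $Z$ is the set where the maximal function of $|\nabla w|$ exceeds $\tau$.

**(F3)** Every $\pi\in(L_\infty)^*$ is the sum of a function $y\in L_1$ and a functional $\pi^s$ satisfying $\pi^s(B)=\pi^s(1_{E_j}B)$ for all $B$, where the sets $E_j$ decrease and $|E_j|\to0$ (Yosida and Hewitt, 1952).

## 2. Comparison of minimal values

### 2.1. The controllability assumption

LEMMA 2.1 *Let $A$ be an interior point of a convex body $K$, or a boundary point with a unique outer unit normal $N$. Put $T=\bigcup_{\beta>0}\beta(\operatorname{int}K-A)$. For each $B\in T$ there are finitely many rank-one matrices $R_i$ with $A+R_i\in\operatorname{int}K$ such that every matrix near $B$ equals $\sum\theta_iR_i$ with bounded $\theta_i\ge0$.*

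*Proof.* The interior case is clear. Otherwise $T=\{B:N\cdot B<0\}$. Suppose that $Y\cdot R\le0$ for all rank-one $R\in T$. Then $Yb=\lambda(b)Nb$ with $\lambda(b)\ge0$ whenever $Nb\ne0$. Likewise $Y^{\mathrm T}a=\lambda'(a)N^{\mathrm T}a$ whenever $N^{\mathrm T}a\neq0$. If $a\cdot Nb\ne0$, then $\lambda(b)=\lambda'(a)$. Hence $\lambda$ is constant and $Y=\lambda N$.

By the bipolar theorem, the rank-one elements of $T$ generate a convex cone that is dense in $T$, and therefore equal to $T$. Apply this to the vertices of a small simplex around $B$ and rescale the $R_i$. ■

PROPOSITION 2.1 *Let all $K(t,\xi)$ have interior points. Then* (V4) *holds in each of the following cases.*

(a) *$U=\prod U_i$ with arbitrary compact sets $U_i$, and the $i$-th row of $g$ depends on the control only through $v_i\in U_i$. The same holds with columns in place of rows. In particular, every system with $\min(m,n)=1$ is included.*

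(b) *$U$ is convex and $g$ is affine in $v$.*

(c) *Each $\partial K(t,\xi)$ is of class $C^1$ and is contained in $g(t,\xi,U)$.*

(d) *$m=n$, $g=v$ and $U=O(n)$.*

*Proof.* (a) Choose probability measures $\mu_i$ on $U_i$ that produce the rows of $C$, and take the product of the measures $(1-\varepsilon)\delta_{v_i}+\varepsilon\mu_i$. This is a microstructure, because quasiconvex functions are convex in each row. Columns are treated in the same way.

(b) Take $\delta_{(1-\varepsilon)v+\varepsilon v'}$, where $g(t,\xi,v')=C$.

(c) Every point of $K$ lies on a rank-one chord, so it is the mean velocity of a microstructure. Put $A=g(t,\xi,v)$ and write $C-A=\sum\theta_iR_i$ by Lemma 2.1. Start from $\mu_0=\delta_v$ and set
$$\mu_i=(1-\varepsilon\theta_i)\mu_{i-1}+\varepsilon\theta_i\mu_i',$$
where the mean velocity of the microstructure $\mu_i'$ exceeds that of $\mu_{i-1}$ by $R_i$. This is possible for small $\varepsilon$. The last measure has the required mean velocity and gives mass $1-O(\varepsilon)$ to $v$. The same $R_i$ serve for nearby $(t,\xi,v,C)$, so compactness makes the estimate uniform. For $\varepsilon$ bounded away from zero, the estimate is trivial.

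(d) Here $K$ is the unit ball of the operator norm. Write $P=(1-\varepsilon)v+\varepsilon C=O_1\operatorname{diag}(s_i)O_2$, with singular values $s_i\in[1-2\varepsilon,1]$. Replace the $s_i$ by independent random signs with means $s_i$. Each replacement acts along a rank-one line, and the mean distance from $P$ is at most $\sum(1-s_i^2)\le4n\varepsilon$. ■

### 2.2. Realization of microstructures by exact processes

Assume (V4). Let $f(t,\xi,v)$ be continuous, and Lipschitz in $v$ locally uniformly in $(t,\xi)$. For $A\in K(t,\xi)$, define its *envelope*

$$\Phi(t,\xi,A)=\min\Big\{\int f(t,\xi,v)\,d\mu(v)\ \Big|\ \mu\in\mathcal M(t,\xi)\text{ has mean velocity }A\Big\}.\tag{6}$$

By (V4) with $\varepsilon=1$ and weak compactness, the minimum exists, and $\Phi$ is locally bounded and lower semicontinuous. Clearly $\Phi(t,\xi,g(t,\xi,v))\le f(t,\xi,v)$.

LEMMA 2.2 (a) *We have $\Phi(t,\xi,\bar\rho)\le\int\Phi(t,\xi,\cdot)\,d\rho$ for every gradient measure $\rho$ on $K(t,\xi)$. In particular, $\Phi$ is convex on rank-one segments.*

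(b) *On each compact set of points $(t,\xi)$ there are constants $\Lambda_\omega$, depending on $f$ only through its Lipschitz constant, such that*
$$\Phi(t,\xi,(1-\varepsilon)A+\varepsilon C)\le\Phi(t,\xi,A)+\Lambda_\omega\varepsilon\qquad(A\in K,\ C\in K_\omega,\ 0\le\varepsilon\le1).\tag{7}$$

(c) *$\Phi$ is jointly continuous at all points with $A\in\operatorname{int}K(t,\xi)$.*

*Proof.* (a) Select minimizers $\mu_A$ in (6) measurably. Then $\int\mu_A\,d\rho(A)$ is a microstructure with mean velocity $\bar\rho$.

(b) By (V4),
$$\Phi(t,\xi,(1-\varepsilon)g(t,\xi,v)+\varepsilon C)\le f(t,\xi,v)+\Lambda_\omega\varepsilon.\tag{8}$$
Integrate with respect to $\mu_A$ and use (a).

(c) Let $A\in K_{2\omega}(t,\xi)$ and $(t',\xi',A')\to(t,\xi,A)$, and fix $\varepsilon>0$. Define $C_v$ by
$$A'+(1-\varepsilon)\big(g(t,\xi,v)-A\big)=(1-\varepsilon)g(t',\xi',v)+\varepsilon C_v .$$
Then $C_v\to A$ uniformly in $v$, so eventually $C_v\in K_\omega(t',\xi')$. Under $\mu_A$, the distribution of the left side is a gradient measure with barycentre $A'$. Now (a) and (8) give $\limsup\Phi(t',\xi',A')\le\Phi(t,\xi,A)+\Lambda_\omega\varepsilon$. Let $\varepsilon\to0$. ■

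The next theorem is convex integration with a bound on the cost. The method is that of Dacorogna and Marcellini (1999), Müller and Sychev (2001) and Müller and Šverák (2003).

THEOREM 2.1 *Assume* (V4). *Let $x$ be Lipschitz with $\nabla x(t)\in K_\omega(t,x(t))$ a.e., where $\omega>0$. For every $\delta>0$ there is a pair $(\tilde x,\tilde u)$ satisfying* (2) *and* (3), *with $\tilde x=x$ on $\Gamma$, $\|\tilde x-x\|_\infty<\delta$ and*
$$\int_\Omega f(t,\tilde x,\tilde u)\,dt\le\int_\Omega\Phi(t,x,\nabla x)\,dt+\delta .$$

*Proof.* Put $O=\operatorname{int}\Omega\setminus\Gamma$. Let $\mathcal X$ consist of the Lipschitz maps $z$ that equal $x$ outside $O$, are $C^1$ in $O$, and satisfy $\nabla z(t)\in\operatorname{int}K(t,z(t))$ there. For an integrand $F$, write $F[z]=\int_\Omega F(t,z,\nabla z)\,dt$.

*Step 1.* Take a locally finite smooth partition of unity $\{\chi_i\}$ on $O$ and mollifications $x_i$ of $x$. Put $z_0=\sum\chi_ix_i$ in $O$. Then
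$$\nabla z_0=\sum\chi_i\nabla x_i+\sum(x_i-x)\otimes\nabla\chi_i .$$
The sets $K$ are convex and depend continuously on $(t,\xi)$. Hence sufficiently small mollification radii give $z_0\in\mathcal X$ and $\nabla z_0\in K_{\omega/2}(t,z_0)$, with $z_0$ as close to $x$ as we wish, both uniformly and in $W^1_1$. By Lemma 2.2(c), we may assume $\Phi[z_0]\le\Phi[x]+\delta/2$.

*Step 2.* Define
$$F_M(t,\xi,A)=\min_{v\in U}\{f(t,\xi,v)+M|A-g(t,\xi,v)|\},\qquad\Psi_M=\max(\Phi,F_M).$$
We claim that for $z\in\mathcal X$ and $M,\delta'>0$, there is $z'\in\mathcal X$ with
$$\|z'-z\|_\infty<\delta',\qquad\Psi_M[z']\le\Phi[z]+\delta'.\tag{9}$$

Fix $t_0\in O$, freeze the arguments $(t_0,z(t_0))$, and put $A=\nabla z(t_0)$. Let $\rho$ be the distribution of $(1-\varepsilon)g(v)+\varepsilon A$ under $\mu_A$. It is supported in a compact convex subset of $\operatorname{int}K$, and (8) gives $\int\Psi_M\,d\rho\le\Phi(A)+O(\varepsilon)$. Given $\delta''>0$, fact (F1) therefore provides $\phi\in C_c^\infty(Q)$ with
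$$A+\nabla\phi\in\operatorname{int}K,\qquad\int_Q\Psi_M(A+\nabla\phi)<\Phi(A)+\delta''.$$

Take $Q$ centred at zero. On every sufficiently small cube $t_0+rQ$, the map $z+r\phi((\cdot-t_0)/r)$ then satisfies the strict inclusion, by continuity. Its mean $\Psi_M$-cost on the cube is less than the mean $\Phi$-cost of $z$ plus $\delta''$. By Vitali's theorem, finitely many disjoint such cubes cover $O$ up to a set of arbitrarily small measure. Since the integrands are bounded, (9) follows.

*Step 3.* Apply (9) successively with $M=1,2,\dots$ and summable errors. We obtain $z_j\in\mathcal X$ with $\Psi_j[z_j]\le\Phi[x]+\delta$, converging uniformly to a Lipschitz map $\tilde x$ with $\|\tilde x-x\|_\infty<\delta$.

Extend $w_j=z_j-x$ and $w=\tilde x-x$ by zero, and let $\gamma_r$ be a standard mollifier. Once $z_j$ is constructed, choose $r_j<2^{-j}$ with $\|\gamma_{r_j}*\nabla w_j-\nabla w_j\|_{L_1}\le2^{-j}$. Make all later steps so small that $\|w-w_j\|_\infty\le2^{-j}r_j$. Then
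$$\|\nabla w_j-\nabla w\|_{L_1}\le c2^{-j}+\|\gamma_{r_j}*\nabla w-\nabla w\|_{L_1}\to0 .$$
Hence $F_M[\tilde x]\le\Phi[x]+\delta$ for every $M$. As $M\to\infty$, the function $F_M$ increases to $\min\{f(t,\xi,v)\mid v\in U,\ g(t,\xi,v)=A\}$, with $\min\emptyset=+\infty$. Monotone convergence and a measurable selection yield $\tilde u$. ■

## 3. Maximum principles

### 3.1. Necessary conditions

From now on, $\Phi$ is the envelope of $f_0$. We define
$$H(t,v,y)=y\cdot g(t,x^*(t),v)-f_0(t,x^*(t),v),$$
$$\ell(\zeta)=\int_\Omega f^*_\xi\cdot\zeta\,dt+\sum_{k\ge1}\int_\Omega\nabla_\xi f_k^*\cdot\zeta\,d\alpha_k .$$
A *test function* is a map $\psi\in C^1(\mathbb R^m\times\mathbb R^n,\mathbb R^n)$ such that $\zeta(t)=\psi(t,x^*(t))$ vanishes on $\Gamma$. For such a map we put
$$\Theta_\psi(t,v)=\psi_t(t,x^*)+\psi_\xi(t,x^*)\,g(t,x^*,v)-g_\xi(t,x^*,v)\,\zeta(t).$$

THEOREM 3.1 (Maximum principle) *Assume* (V1)–(V5), *and let $(x^*,u^*)$ be stationary, for instance a strong local minimizer. Then there are $y\in L_1(\Omega,\mathbb R^{n\times m})$, a matrix-valued Radon measure $\nu$ on $\Omega\times U$, and nonnegative Radon measures $\sigma_l$ supported in $\Omega_l$, with the following properties.*

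$(\mathcal K)$ *For every test function,*
$$\int_\Omega y\cdot(\nabla\zeta-g^*_\xi\zeta)\,dt+\int_{\Omega\times U}\Theta_\psi\cdot d\nu+\ell(\zeta)+\sum_l\int_\Omega\nabla_\xi h_l^*\cdot\zeta\,d\sigma_l=0 .$$

$(\mathcal M)$ *For a.e. $t$,*
$$\int_UH(t,v,y(t))\,d\mu(v)\le H(t,u^*(t),y(t))$$
*holds for every $\mu\in\mathcal M(t,x^*(t))$ whose mean velocity $V$ satisfies*
$$\operatorname{rank}(V-\nabla x^*(t))\le1\tag{10}$$
*and*
$$[\nabla x^*(t),V]\cap\operatorname{int}K(t,x^*(t))\ne\emptyset .\tag{11}$$

$(\mathcal T)$ *For a.e. $t$, we have $H_v(t,u^*(t),y(t))\cdot w\le0$ for all $w\in T_U(u^*(t))$.*

$(\mathcal M_\infty)$ *For $|\nu|$-a.e. $(t,v)$, the point $v$ maximizes $v'\mapsto\frac{d\nu}{d|\nu|}(t,v)\cdot g(t,x^*(t),v')$ over all of $U$.*

*If the dynamics are separated, then* (11) *can be omitted, and $\nu$ can be taken to be concentrated on $E\times U$ with $|E|=0$.*

In the absence of the measures, $(\mathcal K)$ is the canonical equation $\operatorname{div}y=-\nabla_\xi(y\cdot g-f_0)$. The measure $\nu$ carries its own control values, and the test functions depending on $\xi$ tie these values to $x^*$. This replaces the Baire class qualification.

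Dirac measures in $(\mathcal M)$ give a rank-one Weierstrass condition, and $V=\nabla x^*(t)$ gives Morrey's condition. If $\min(m,n)=1$, every probability measure is a microstructure, (10) is void, and (11) disappears by approximation. Then $(\mathcal M)$ is Pontryagin's maximum condition over all of $U$.

To prepare the proof, choose a Borel representative $u^*:\Omega\to U$ and put
$$A(t)=g(t,x^*(t),u^*(t)),\qquad K(t)=K(t,x^*(t)),\qquad\mathcal L\zeta=\nabla\zeta-g^*_\xi\zeta .$$

For $0\le\eta\le1$, let $\Phi^\eta$ be the envelope of $f_0+\eta|v-u^*(t)|$. For fixed $t$, Lemma 2.2 applies to it. We fix constants $\Lambda_\omega$ valid for all these $\eta$ and for $|\xi-x^*(t)|\le1$. Theorem 2.1 applies as well. Indeed, replacing $u^*$ by a continuous function $\hat u$ changes both the cost and its envelope by at most $|\hat u-u^*|$, which can be made arbitrarily small in $L_1$. Finally,
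$$\Phi^\eta\le\Phi+\eta\operatorname{diam}U.\tag{12}$$

Let $\mathcal N(t)$ be the set of matrices $R$ of rank at most one with $A(t)+2R\in K(t)$. For non-separated dynamics we also require $A(t)+R\in\operatorname{int}K(t)$.

An *elementary variation* is a pair $(B,c)$ of bounded measurable functions of one of the following types. Here $\theta\ge0$ is bounded and measurable.

* **(I)** $B=\theta(C-A)$ and $c=\Lambda_{\omega/2}\theta$, where $C(t)\in K_\omega(t)$ a.e. for some $\omega>0$.
* **(II)** $B=\theta R$ and $c=\theta\,[\Phi(t,x^*,A+R)-f^*]$, where $R(t)\in\mathcal N(t)$ on $\{\theta>0\}$.
* **(III)** $B=g^*_vw$ and $c=f^*_v\cdot w$, where $w$ is bounded, $w(t)\in T_U(u^*(t))$, and $\operatorname{dist}(u^*+sw,U)=o(s)$ uniformly in $t$.

Each type is preserved under multiplication by nonnegative constants and by indicator functions. A *packet* is a finite sum of elementary variations, the first of which has type (I) with a constant $\theta>0$.

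The functions $B$ belonging to such first terms form an open convex cone $\mathcal O\subset L_\infty$. It contains $\mathcal L\bar\zeta$ by (V5). Its closure contains every $B$ with $\operatorname{dist}(A+sB,K(t))=o(s)$ uniformly in $t$, and hence the first component of every elementary variation. Consequently $B\in\mathcal O$ for every packet $(B,c)$.

LEMMA 3.1 *Let $(B,c)$ be a packet, and let $\zeta$ be Lipschitz with $\mathcal L\zeta=B$. For small $\varepsilon>0$, the map $x_\varepsilon=x^*+\varepsilon\zeta$ satisfies the hypothesis of Theorem 2.1. Moreover,*
$$\limsup_{\varepsilon\downarrow0}\frac1\varepsilon\int_\Omega\big[\Phi^\eta(t,x_\varepsilon,\nabla x_\varepsilon)-f^*\big]dt\le\int_\Omega(f^*_\xi\cdot\zeta+c)\,dt+c_1\eta,\tag{13}$$
*where $c_1$ does not depend on $\eta$.*

*Proof.* Put $g_\varepsilon=g(t,x_\varepsilon,u^*)$ and $f_\varepsilon=f_0(t,x_\varepsilon,u^*)$. Since $B\in\mathcal O$, we have $B=\beta(C-A)$ with a constant $\beta>0$ and $C(t)\in K_\omega(t)$. Therefore, uniformly in $t$,
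$$\nabla x_\varepsilon=g_\varepsilon+\varepsilon(B+o(1))=(1-\varepsilon\beta)g_\varepsilon+\varepsilon\beta(C+o(1)).\tag{14}$$
Thus $\nabla x_\varepsilon\in K_{\varepsilon\beta\omega/2}(t,x_\varepsilon)$. By (8), the difference quotients in (13) are uniformly bounded above. By Fatou's lemma, it suffices to estimate them pointwise.

Fix $t$, and write $\Phi_\varepsilon=\Phi^\eta(t,x_\varepsilon(t),\cdot)$ and $T=\bigcup_{\beta>0}\beta(\operatorname{int}K(t)-A)$. For $D\in T$, define
$$W(D)=\limsup_{\varepsilon\downarrow0,\ D'\to D}\frac{\Phi_\varepsilon(g_\varepsilon+\varepsilon D')-f_\varepsilon}{\varepsilon}.$$
As in (14), the arguments of $\Phi_\varepsilon$ eventually belong to $K(t,x_\varepsilon)$. We must show that $W(B(t))\le c(t)+O(\eta)$, with an error uniform in $t$. We add the terms of the packet successively.

*The first term and the terms of type* (III). Let $\theta(C-A)$ be the first term, with $C\in K_\omega(t)$. The sum $w$ of the tangent vectors is again tangent, so there are $u_\varepsilon=u^*+\varepsilon w+o(\varepsilon)$ in $U$. If $D'\to\theta(C-A)+g_v^*w$, then
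$$g_\varepsilon+\varepsilon D'=(1-\varepsilon\theta)g(t,x_\varepsilon,u_\varepsilon)+\varepsilon\theta(C+o(1)).$$
By (8),
$$W(\theta(C-A)+g_v^*w)\le\Lambda_{\omega/2}\theta+f_v^*\cdot w+\eta|w| .$$

For the remaining terms, let $D\in T$, $D'\to D$ and $P=g_\varepsilon+\varepsilon D'$. Then $P\to A$.

*A further term of type* (I). We have $P+\varepsilon\theta(C-A)=(1-\varepsilon\theta)P+\varepsilon\theta(C+o(1))$. So (7) gives
$$W(D+\theta(C-A))\le W(D)+\Lambda_{\omega/2}\theta .$$

*A term of type* (II). We claim that eventually $P+R\in K(t,x_\varepsilon)$, and that
$$\limsup\Phi_\varepsilon(P+R)\le\Phi_0(A+R).\tag{15}$$
If $A+R\in\operatorname{int}K(t)$, this follows from Lemma 2.2(c).

Otherwise the dynamics are separated. Then $K(t,x_\varepsilon)=K(t)+g_\varepsilon-A$, and the set of microstructures does not depend on $\varepsilon$. It therefore suffices to consider $\Phi_0(A+R+\varepsilon D')$. Choose $s>0$ with $A+2sD\in\operatorname{int}K(t)$. Since $A+2R\in K(t)$, the midpoint $A+R+sD$ is interior. Now
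$$A+R+\varepsilon D'=(1-\varepsilon/s)(A+R)+(\varepsilon/s)(A+R+sD'),$$
and (7) proves the claim.

Convexity on the segment $[P,P+R]$ gives
$$\frac{\Phi_\varepsilon(P+\varepsilon\theta R)-f_\varepsilon}{\varepsilon}\le(1-\varepsilon\theta)\frac{\Phi_\varepsilon(P)-f_\varepsilon}{\varepsilon}+\theta\,[\Phi_\varepsilon(P+R)-f_\varepsilon].$$
With (12) and (15), we obtain
$$W(D+\theta R)\le W(D)+\theta\,[\Phi(t,x^*,A+R)-f^*]+\theta\eta\operatorname{diam}U .$$
Adding the estimates proves (13). ■

*Proof of Theorem 3.1. Step 1: separation.* Consider the convex cones
$$\mathcal C=\Big\{(B,r)\in L_\infty\times\mathbb R\ \Big|\ r>\int_\Omega c\,dt\text{ for some packet }(B,c)\Big\},$$
$$\mathcal H=\{(e_l)\in C(\Omega)^{l_0}\mid e_l<0\text{ on }\Omega_l\text{ for all }l\}.$$
The cone $\mathcal H$ is open. If $B\in\mathcal O$, then $(B,r)\in\operatorname{int}\mathcal C$ for large $r$.

We claim that $\mathcal C\times\mathcal H$ does not meet the subspace
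$$\mathcal S=\{(\mathcal L\zeta,\,-\ell(\zeta),\,(\nabla_\xi h_l^*\cdot\zeta)_l)\mid\zeta\text{ Lipschitz},\ \zeta|_\Gamma=0\}.$$
Suppose that $\zeta$ gives a common point. For small $\varepsilon$, the map $x_\varepsilon$ satisfies (4), and it satisfies (5) strictly. Fix $\eta>0$ with $\ell(\zeta)+\int c\,dt+c_1\eta<0$. Apply Lemma 3.1, and then Theorem 2.1 with a sufficiently small $\delta=\delta(\varepsilon)$. We obtain feasible processes whose states tend uniformly to $x^*$ and for which $J+\eta\|u-u^*\|_{L_1}<J(x^*,u^*)$. This contradicts stationarity.

Hence there is a continuous linear functional
$$(B,r,e)\mapsto\pi(B)-\lambda_0r+\sum_l\int e_l\,d\sigma_l$$
that vanishes on $\mathcal S$, is nonpositive on $\mathcal C\times\mathcal H$, and is negative on the interior of this cone. It follows that $\lambda_0\ge0$, $\sigma_l\ge0$ and $\operatorname{supp}\sigma_l\subset\Omega_l$.

If $\lambda_0=0$, the functional vanishes at $(\mathcal L\bar\zeta,r,(\nabla_\xi h_l^*\cdot\bar\zeta)_l)$, which is an interior point for large $r$. This is impossible, so we may take $\lambda_0=1$. Thus
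$$\pi(\mathcal L\zeta)+\ell(\zeta)+\sum_l\int\nabla_\xi h_l^*\cdot\zeta\,d\sigma_l=0\tag{16}$$
for all Lipschitz $\zeta$ vanishing on $\Gamma$. Letting the first term of a packet tend to zero, we also get $\pi(B)\le\int c\,dt$ for every elementary variation.

*Step 2: localization.* Decompose $\pi=y+\pi^s$ by (F3). Multiply an elementary variation by $1_{\Omega\setminus E_j}$, and separately by $1_{E_j}$, and let $j\to\infty$. This gives
$$\int_\Omega y\cdot B\,dt\le\int_\Omega c\,dt,\qquad\pi^s(B)\le0.\tag{17}$$
Consequently, for a.e. $t$,
$$y(t)\cdot R\le\Phi(t,x^*,A+R)-f^*\quad\text{for all }R\in\mathcal N(t).\tag{18}$$
Otherwise a measurable selection of violating matrices would give a variation of type (II) contradicting (17). The same argument with type (III) proves $(\mathcal T)$. In that case Egorov's theorem supplies the required uniformity on a subset of positive measure.

Let $\mu$ be as in $(\mathcal M)$, without (11) if the dynamics are separated. Then $R=(V-A)/2\in\mathcal N(t)$, and Lemma 2.2(a) gives
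$$\Phi(t,x^*,A+R)\le\tfrac12f^*+\tfrac12\int f_0(t,x^*,v)\,d\mu(v).$$
Together with (18), this is $(\mathcal M)$.

Define $\nu$ by
$$\int\Theta\cdot d\nu=\pi^s\big(\Theta(\cdot,u^*(\cdot))\big),\qquad\Theta\in C(\Omega\times U,\mathbb R^{n\times m}).\tag{19}$$
Since $\mathcal L\zeta=\Theta_\psi(\cdot,u^*)$, equation (16) becomes $(\mathcal K)$. By (17), $\pi^s\le0$ on $\overline{\mathcal O}$. Hence
$$\int\theta(t,v)\,[g(t,x^*,v')-g(t,x^*,v)]\cdot d\nu(t,v)\le0$$
for all continuous $\theta\ge0$ and all $v'\in U$. Using a countable dense set of points $v'$, we obtain $(\mathcal M_\infty)$.

*Step 3: separated dynamics.* Split $\nu=\nu'+\nu''$ so that the $\Omega$-marginal of $|\nu'|$ is absolutely continuous and that of $|\nu''|$ is singular. Let $y'$ be the density of the $\Omega$-marginal of $\nu'$.

Insert $\psi=\chi(t)(\xi-x^j(t))$ in $(\mathcal K)$, where the $x^j$ are mollifications of $x^*$ and $\chi\in C_c^1(\operatorname{int}\Omega\setminus\Gamma,\mathbb R^{n\times n})$. The corresponding maps $\zeta$ tend to zero uniformly, and their gradients tend to zero weakly\*. Hence $\int\chi(g-\nabla x^j)\cdot d\nu\to0$. Since $\nabla x^j\to\nabla x^*$ boundedly a.e., it follows that
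$$\Big|\int\chi(g-\nabla x^*)\cdot d\nu'\Big|\le\text{const}\int|\chi|\,d|\nu''| .$$
An absolutely continuous measure dominated by a singular one vanishes. Thus
$$\int\chi g\cdot d\nu'=\int_\Omega\chi\nabla x^*\cdot y'\,dt$$
for all bounded Borel $\chi$.

Since $g_\xi$ does not depend on $v$, condition $(\mathcal K)$ is therefore unchanged when $(y,\nu)$ is replaced by $(y+y',\nu'')$. Taking scalar $\chi\ge0$ and using $(\mathcal M_\infty)$, we see that $y'(t)$ is an outer normal to $K(t)$ at $A(t)$ for a.e. $t$. So $(\mathcal M)$ and $(\mathcal T)$ are preserved too. ■

### 3.2. Generalized minimizers

Problem (P) need not have a solution. Let $(\overline{\mathrm P})_\nabla$ be the problem in which $u$ is replaced by a measurable family $\mu_t\in\mathcal M(t,x(t))$, and $f_0$ and $g$ by their $\mu_t$-averages.

THEOREM 3.2 *Assume* (V1)–(V4) *and* (V5′). *Let $g=g(t,v)$ and $\Gamma\ne\emptyset$, and let the $h_l(t,\cdot)$ be convex. Then $(\overline{\mathrm P})_\nabla$ has a solution, and its minimal value is $\inf(\mathrm P)$.*

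*Every solution $(x^*,\mu^*)$ admits multipliers $y,\nu,\sigma_l$ as in Theorem 3.1 that satisfy $(\mathcal K)$, $(\mathcal M_\infty)$ and $(\mathcal M)$ without* (11). *Here evaluation at $u^*(t)$ is replaced by integration with respect to $\mu_t^*$.*

*Proof.* Theorem 2.1, applied to $\bar x$, shows that feasible processes exist. A minimizing sequence has a subsequence along which $x^j\to x^*$ uniformly and weakly\* in $W^1_\infty$, and $\mu^j\to\mu^*$ as Young measures. The cost, the state equations, (4) and (5) pass to the limit. For quasiconvex $F$ and each ball $D\subset\Omega$, weak\* lower semicontinuity (Morrey, 1952) gives
$$\int_D\int F(g)\,d\mu_t^*\,dt\ge\liminf_j\int_DF(\nabla x^j)\,dt\ge\int_DF(\nabla x^*)\,dt .$$
A countable dense family of such $F$ shows that $\mu_t^*$ is a microstructure for a.e. $t$. This proves existence.

The maps $x_\varepsilon=(1-\varepsilon)x^*+\varepsilon\bar x$ satisfy (5) strictly, and $\nabla x_\varepsilon\in K_{\varepsilon\omega}$. By (7),
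$$\Phi(t,x_\varepsilon,\nabla x_\varepsilon)\le\int f_0(t,x_\varepsilon,v)\,d\mu_t^*+\Lambda_\omega\varepsilon .$$
Theorem 2.1 now shows that the minimal values agree.

For the multipliers, repeat Section 3.1 with $\eta=0$, without variations of type (III), and with
$$g_\varepsilon=A=\nabla x^*,\qquad f_\varepsilon=\int f_0(t,x_\varepsilon,v)\,d\mu_t^*.$$
Since $\Phi(t,x_\varepsilon,A)\le f_\varepsilon$, inequality (7) replaces (8) throughout. In (19), use $\int\Theta\,d\mu_t^*$.

It remains to check $(\mathcal M_\infty)$. For continuous $\theta(t,v)\ge0$,
$$\int\theta\,[g(v')-g(v)]\,d\mu_t^*(v)=\int\theta\,[g(v')-A]\,d\mu_t^*(v)+\int(\|\theta\|_\infty-\theta)\,[g(v)-A]\,d\mu_t^*(v).$$
Both terms belong to $\overline{\mathcal O}$, so the previous argument applies. ■

### 3.3. Sufficiency of the maximum principle

For $m=1$, the relation between Pontryagin's conditions and variations measured in $L_1$ is classical; see Milyutin and Osmolovskii (1998). Grabovsky and Mengesha (2009) gave sufficient conditions for strong minima of unconstrained multiple integrals. In the following theorem the control restrictions may be active and the costate may be unbounded.

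THEOREM 3.3 *Assume* (V1)–(V3). *Let $g(t,\xi,v)=v$, let $U\subset\mathbb R^{n\times m}$ be a strictly convex body with $C^1$ boundary, and let $\partial\Omega\subset\Gamma$. Let the $h_l(t,\cdot)$ be convex and the $f_k(t,\cdot)$, $k\ge1$, affine.*

*If a feasible process $(x^*,u^*)$ with $u^*$ continuous on $\Omega$ admits multipliers as in Theorem 3.1, then it is stationary. Under* (V5), *the two properties are thus equivalent.*

We need a boundary version of the differentiability theorem of Ball, Kirchheim and Kristensen (2000).

LEMMA 3.2 *Let $K\ni0$ be a convex body with $C^1$ boundary, and let $p$ belong to its normal cone at $0$. Let $G$ be continuous and rank-one convex on $\operatorname{int}K$. Suppose that $G(B)\le o(|B|)$ as $B\to0$, and that $G(R)\ge p\cdot R$ for all $R\in\operatorname{int}K$ of rank at most one. Then there is $p'\in[0,p]$ such that*
$$G(B)=p'\cdot B+o(|B|)\qquad\text{as }B\to0\text{ in }\operatorname{int}K.$$

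*Proof.* If $0\in\operatorname{int}K$, put $N=0$ and $\kappa=0$. Otherwise let $N$ be the outer unit normal, and put
$$\kappa=\sup\{G(R)/(N\cdot R)\mid R\in\operatorname{int}K,\ \operatorname{rank}R=1\}.$$
The denominators are negative, and the hypotheses give $0\le\kappa\le|p|$. We set $p'=\kappa N$.

Let $\varepsilon\downarrow0$ and $B'\to B$, with $\varepsilon B'\in\operatorname{int}K$. Then $N\cdot B\le0$, and we must show that $G(\varepsilon B')/\varepsilon\to\kappa N\cdot B$.

*Upper bound.* If $N\cdot B=0$, this is a hypothesis. Otherwise take a rank-one $R\in\operatorname{int}K$ and $0<\theta<N\cdot B/N\cdot R$. Eventually $P=\varepsilon(B'-\theta R)\in\operatorname{int}K$, and
$$G(\varepsilon B')\le(1-\varepsilon\theta)G(P)+\varepsilon\theta\,G(P+R)\le\varepsilon\theta\,G(R)+o(\varepsilon).$$
Let $\theta$ tend to its upper bound and optimize over $R$.

*Lower bound.* In the boundary case, fix $\delta>0$ and choose a rank-one $R$ with $N\cdot R=N\cdot B-\delta$. In the interior case, take $R=0$. By Lemma 2.1, $R-B'=\sum_{i=1}^I\theta_iR_i$, with fixed rank-one $R_i\in\operatorname{int}K$ and bounded $\theta_i\ge0$.

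Put $P_0=\varepsilon B'$ and $P_i=P_{i-1}+\varepsilon\theta_iR_i$. For fixed $M>1$ and small $\varepsilon$, the point $P_{i-1}+M\varepsilon\theta_iR_i$ lies on the segment $[P_{i-1},P_{i-1}+R_i]\subset\operatorname{int}K$, and $G\le o(\varepsilon)$ at this point. Therefore $G(P_i)\le(1-1/M)G(P_{i-1})+o(\varepsilon)$, and so
$$\varepsilon\kappa N\cdot R\le G(\varepsilon R)\le(1-1/M)^IG(\varepsilon B')+o(\varepsilon).$$
Divide by $\varepsilon$ and pass to the limit. Then let $M\to\infty$ and $\delta\to0$. ■

*Proof of Theorem 3.3.* Assumption (V4) holds by Proposition 2.1(b). Put $A=u^*$, $p=y-f_v^*$ and
$$e(t,B)=f_0(t,x^*,A+B)-f^*-f_v^*\cdot B .$$
By $(\mathcal T)$, $p(t)$ is normal to $U$ at $A(t)$. The function $e$ is continuous, and $e(t,B)=o(|B|)$ uniformly in $t$.

*Step 1: reduction.* Let $(x,u)$ be feasible and put $z=x-x^*$. Insert $\psi=\chi(t)(x^j(t)-\xi)$ in $(\mathcal K)$, where $0\le\chi\in C_c^1(\Omega\setminus\Gamma)$ and the $x^j$ are mollifications of $x$. Then
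$$\Theta_\psi=\chi(\nabla x^j-v)+(x^j-x^*)\otimes\nabla\chi .$$
Since $\nabla x^j\in U$, the first term has a nonpositive $\nu$-integral by $(\mathcal M_\infty)$.

Let $j\to\infty$. Then let $\chi$ run through cut-off functions exhausting $\Omega\setminus\Gamma$, with $|\nabla\chi|\le\text{const}/\operatorname{dist}(\cdot,\Gamma)$. The terms $z\otimes\nabla\chi$ are bounded and tend to zero at every point. Using the convexity of the $h_l$, we get
$$\int y\cdot\nabla z\,dt+\ell(z)\ge-\sum_l\int\nabla_\xi h_l^*\cdot z\,d\sigma_l\ge0 .$$
For each $\eta>0$ and small $\|z\|_\infty$, we also have
$$|f_0(t,x,u)-f_0(t,x^*,u)-f_\xi^*\cdot z|\le(\eta+c_\eta|\nabla z|)\,|z| .$$
Poincaré's inequality now yields, as $\|z\|_\infty\to0$,
$$J(x,u)-J(x^*,u^*)\ge\int_\Omega q\,dt-o(1)\|\nabla z\|_{L_1},\qquad q=e(t,\nabla z)-p\cdot\nabla z .$$

Take any sequence of such differences $z_j\to0$ uniformly, with $\varepsilon_j=\|\nabla z_j\|_{L_1}>0$, and extend them by zero. It suffices to prove
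$$\liminf_j\varepsilon_j^{-1}\int q_j\,dt\ge0.\tag{20}$$
We may assume that the measures $\varepsilon_j^{-1}|\nabla z_j|\,dt$ converge weakly to a probability measure $\vartheta$. Since $-p\cdot\nabla z_j\ge0$, we have
$$q_j\ge e(t,\nabla z_j)\ge-\text{const}\,|\nabla z_j|.\tag{21}$$

We shall prove the following local statement. Given $\eta>0$, every $t_0\in\Omega$ has a neighbourhood such that each open subset $D$ of it with $\vartheta(\partial D)=0$ satisfies
$$\liminf_j\varepsilon_j^{-1}\int_Dq_j\,dt\ge-c\eta\,\vartheta(D).\tag{22}$$
Here and below, $c$ depends only on $m$, $n$ and $U$. To deduce (20), cover $\Omega$ by finitely many such balls with $\vartheta$-null boundaries, make them disjoint, add (22), and let $\eta\to0$.

*Step 2: the normal component at $t_0$.* Put $\lambda=\operatorname{ess\,liminf}_{t\to t_0}|p(t)|$.

Suppose first that $\lambda=\infty$. Choose $\delta$ with $|e(t,B)|\le\eta|B|$ for $|B|\le\delta$. By strict convexity and compactness, there is $c_\delta>0$ such that $-p(t)\cdot B\ge c_\delta|p(t)|$ whenever $A(t)+B\in U$ and $|B|\ge\delta$. Hence $q_j\ge-\eta|\nabla z_j|$ a.e. near $t_0$, which gives (22).

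Now let $\lambda<\infty$, and put $A_0=A(t_0)$. Choose points $t_i\to t_0$ at which $(\mathcal M)$ and $(\mathcal T)$ hold, with $p(t_i)\to p_0$ and $|p_0|=\lambda$. Define
$$G(B)=\Phi(t_0,x^*(t_0),A_0+B)-f^*(t_0)-f_v^*(t_0)\cdot B\le e(t_0,B).$$
By Lemma 2.2(c), we can pass to the limit in $(\mathcal M)$. This shows that $G$ and $p_0$ satisfy the hypotheses of Lemma 3.2 on $U-A_0$.

Let $p'\in[0,p_0]$ be given by that lemma, and put $\Psi(B)=G(B)-p'\cdot B$. Choose $\delta>0$ such that, for $|B|\le2\delta$,
$$|e(t,B)|\le\eta|B|,\qquad\text{and}\qquad|\Psi(B)|\le\eta|B|\ \text{ if }A_0+B\in\operatorname{int}U.\tag{23}$$

Let $p_1(t)$ be the point of the segment $[0,p(t)]$ with norm $\min(|p(t)|,|p'|)$. Since $|p'|\le\lambda$ and the unit normal of $U$ is continuous, $p_1(t)\to p'$ essentially as $t\to t_0$. Moreover,
$$q_j\ge e(t,\nabla z_j)-p_1\cdot\nabla z_j.\tag{24}$$

*Step 3: truncation.* Fix $\tau>0$ much smaller than $\delta$. Then take a neighbourhood of $t_0$ on which $|t-t_0|$, $|A(t)-A_0|$ and $|p_1(t)-p'|$ are at most $\tau$ for a.e. $t\in\Omega$. Let $D$ be as in (22), and let $D'\Subset D$ be open. Choose $\chi\in C_c^1(D,[0,1])$ with $\chi=1$ on $D'$. We write $z=z_j$ and $q=q_j$, where $j$ is so large that $|z\otimes\nabla\chi|\le\tau/4$.

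Apply (F2) to $w=\chi z$. On $\{|\nabla w|>\tau/2\}$ we have $|\nabla w|\le2\chi|\nabla z|$. Hence
$$|\nabla b-\chi\nabla z|\le c\tau,\qquad\tau|Z|\le c\int_D|\nabla z|\,dt.\tag{25}$$
The convexity of $U$ gives $\operatorname{dist}(A_0+\nabla b,U)\le c\tau$. Fix $C_0\in\operatorname{int}U$, let $s$ be a sufficiently large fixed multiple of $\tau$, and put
$$B(t)=s(C_0-A_0)+(1-s)\nabla b(t).$$
Then $A_0+B\in\operatorname{int}U$ and $|B-\chi\nabla z|\le c\tau\le\delta$ a.e.

If $Z\neq\emptyset$, the distribution of $B$ on $Z$ is a gradient measure, because $b$ vanishes outside $Z$. By Lemma 2.2(a), (23) and (25),
$$\int_Z\Psi(B)\,dt\ge|Z|\,\Psi(s(C_0-A_0))\ge-c\eta\int_D|\nabla z|\,dt.\tag{26}$$

The set $Y=\{t\in D'\mid|\nabla z|>\delta\}$ lies in $Z$ up to a null set, since $\nabla b\ne0$ on it. We estimate $\Psi(B)$ from above on three parts of $Z$.

* Where $|\chi\nabla z|\le\delta$, (23) gives $\Psi(B)\le\eta(\chi|\nabla z|+c\tau)$.
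* On $Y$, (24) and the uniform continuity of $e$ give
$$\Psi(B)\le e(t_0,B)-p'\cdot B\le q+\eta\delta\le q+\eta|\nabla z|,$$
provided $\tau$ was chosen small enough. This choice is independent of $D$, $D'$ and $j$.
* The remaining part lies in $D\setminus D'$. There $\Psi(B)\le c'|\nabla z|$, with $c'$ independent of $D'$ and $j$.

Insert these bounds in (26), and use (25) for the term $c\eta\tau|Z|$. On $D\setminus Y$, use (21) and (23). We obtain
$$\int_Dq\,dt\ge-c\eta\int_D|\nabla z|\,dt-c''\int_{D\setminus D'}|\nabla z|\,dt,$$
with $c''$ independent of $D'$ and $j$. Divide by $\varepsilon_j$, let $j\to\infty$, and then let $D'\uparrow D$. Since $\vartheta(\partial D)=0$, this proves (22). ■

### 3.4. Sharpness of the restrictions

In both examples, $m=n=2$, $\Omega=[0,1]^2$, $\Gamma=\partial\Omega$, $\varphi=0$ and $g=v$. There are no state constraints and no terms $f_k$ with $k\ge1$.

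EXAMPLE 3.1 *The rank restriction* (10) *cannot be dropped.* Let $U$ be the Euclidean unit ball and $f_0=\det v$. Every feasible process has cost zero, so $x^*=0$ is a global minimizer, and (V1)–(V5) hold. Take $v\in U$ with $\det v<0$. No matrix $y$ satisfies both $H(t,v,y)\le0$ and $H(t,-v,y)\le0$.

Moreover, the generalized control $\frac12(\delta_v+\delta_{-v})$ has negative cost. So the relaxation by all Young measures lowers the minimal value.

EXAMPLE 3.2 *Assumption* (V4) *cannot be reduced to $\operatorname{int}K\ne\emptyset$.* Let
$$U=\{0,\pm e_1\otimes e_1\}\cup\{v\mid\det v=1,\ |v|\le2\},\qquad f_0=-|v|^2 .$$
Since $\int\det\nabla x\,dt=0$, a feasible state has $\nabla x\in\{0,\pm e_1\otimes e_1\}$ a.e. It is then independent of $t_2$, and hence zero. So $x^*=0$ is optimal.

The set $U$ is symmetric and spans $\mathbb R^{2\times2}$. Thus $0\in\operatorname{int}K$, and (V5) holds with $\bar\zeta=0$. But $(\mathcal M)$ would require both $y_{11}+1\le0$ and $-y_{11}+1\le0$.
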